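\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UB}{\mathsf{UB}}
\newcommand{\Th}{\mathsf{TH}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Online Learning with Arbitrary Temporal Feedback Graphs\\ of Moderate Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal feedback graph prescribes, for each round of prediction with expert advice, the rounds whose losses the learner may use. We determine the minimax regret, up to a universal constant, of every acyclic graph in which losses become visible within $\Delta$ rounds. With $T$ rounds and $K$ experts, $\Delta$ may be as large as $\sqrt{T/\log K}$ up to logarithmic factors, and the visibility of recent losses is arbitrary. The regret is $\sqrt{\log K}$ times a semidefinite graph parameter closely related to the Lov\'asz number, and we attain it in polynomial time. On such graphs the order decomposition algorithm of Gatmiry and Schneider can incur regret $T^{3/4-o(1)}$ where ours incurs $T^{1/2+o(1)}$. We show that the characterization fails at delay $T^{1/2+\eps}$ when $\log K=T^{o(1)}$, extend it to graphs with cycles, and find the exact leading constant for two experts and constant delay.
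\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner spends $T$ rounds choosing distributions over $K$ experts while an adversary assigns losses to the experts. The learner's regret is the amount by which its total loss exceeds that of the best expert. When every decision can use all earlier losses, the optimal regret is of order $\sqrt{T\log K}$.

\citet{GS} asked what happens when round $t$ may only use the losses in a known set $S_t$ of rounds. They call $\cS=\{S_t\}$ a \emph{temporal feedback graph}. Their algorithm splits the losses among the \emph{orders} of $\cS$, the sequences of rounds in which each member sees all earlier members. Its regret is $O(\UB(\cS)\sqrt{\log K})$, where $\UB(\cS)$ is the value of an exponentially large convex program. They asked whether this bound is optimal and whether it can be attained efficiently, and answered both questions for transitive graphs, with a matching lower bound for two experts. \citet{LL} recently showed that the bound is not optimal in general.

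Transitivity often fails for a simple reason. Old losses are known to everyone, but recent losses have reached only some of those who must act.

\begin{itemize}
\item \textbf{Asynchronous agents}: Each round is played by one of several agents. A loss reaches every agent within $\Delta$ rounds, but reaches different agents at different times \citep{HIMM}.
\item \textbf{Local links with periodic synchronization}: Agents report their losses to their neighbors in a network immediately, and to everyone once every $\Delta$ rounds.
\item \textbf{Masked prediction}: Each position of a sequence is predicted from the rest, with an arbitrary set of positions within distance $\Delta$ hidden from it.
\end{itemize}

In these settings a window of $\Delta$ rounds can contain any undirected graph, and $\UB(\cS)$ is hard to approximate within a factor $\Delta^{1/2-\eps}$. We show that the minimax regret can nevertheless be computed and attained, up to a universal constant, in polynomial time.

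\subsection{Our results}

Our bounds are stated in terms of the \emph{theta program}
\begin{equation}\label{eq:theta}
\Th(\cS)=\max\Big\{\Big\|\sum_{t=1}^T v_t\Big\| \;:\; \|v_t\|\le 1\text{ for all }t,\quad \ip{v_s}{v_t}=0\text{ whenever }s\in S_t\Big\},
\end{equation}
where the $v_t$ are Euclidean vectors. Its square is a semidefinite program in the Gram matrix of the $v_t$. The main result (Corollary~\ref{cor:main}) is that every acyclic graph with maximum delay $\Delta$ has minimax regret
\[
\Theta\big(\Th(\cS)\sqrt{\log K}\big)\qquad\text{whenever}\qquad \Delta\log^2(2\Delta)\sqrt{\log K}=O(\Th(\cS)).
\]
Since $\Th(\cS)\ge\sqrt T$, this covers all delays up to nearly $\sqrt{T/\log K}$. The conclusion survives if up to $T$ older observations are lost as well. It also holds for all symmetric graphs with $\Delta\le\sqrt{T/\log K}$, and for all directed graphs with $\Delta\le (T/\log K)^{1/4}$.

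\paragraph{Algorithms (Section~\ref{sec:algs}).} Our learner draws two experts from a Hedge distribution built on old losses. It then chooses between them using a linear statistic of the visible recent losses, with coefficients given by a semidefinite program. On acyclic graphs of maximum delay $\Delta$ its regret is
\[
O\big(\Th(\cS)\sqrt{\log K}+\Delta\log^2(2\Delta)\log K\big)
\]
(Theorem~\ref{thm:upper}). The main difficulty is that the statistic must be truncated before it can serve as a probability. By duality, controlling the truncation amounts to showing that the theta program changes little when orthogonality is only approximate. We prove this in Theorem~\ref{thm:stable}. The resulting algorithm can beat every order decomposition by a factor $\Delta^{1/2-o(1)}$, which is essentially the largest gap possible.

\paragraph{Lower bounds (Section~\ref{sec:lbs}).} The matching lower bound (Theorem~\ref{thm:lower}) extends a two-expert bound of \citet{LL} to $K$ experts. We then show that the additive term above is necessary up to a factor $\Delta^{o(1)}$ (Theorem~\ref{thm:additive}). In particular, the characterization fails by a polynomial factor at delay $T^{1/2+\eps}$, already for $\log K=T^{o(1)}$. We do not determine the regret of general graphs with such long delays.

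\paragraph{Constant delay (Section~\ref{sec:exact}).} For two experts and fixed $\Delta$, the minimax regret is $(1+o(1))\sigma(\cS)/\sqrt{2\pi}$, where $\sigma(\cS)^2$ is the largest variance of a sum of signs that no round can predict from its view (Theorem~\ref{thm:exact}). This extends Cover's formula $\sqrt{T/2\pi}$ to every graph of constant delay. It follows that the theta program gives the asymptotic regret within a factor $\sqrt{\pi/2}<1.26$.

\subsection{Related work}

The closest works are \citet{GS} and \citet{LL}. Li and Li construct acyclic graphs with linear regret whose reversals have sublinear regret, and they determine the rate for random acyclic graphs. They also prove the lower bound $\Th(\cS)/\pi$ for two experts, in our notation (their Lemma~10 and Proposition~5). Their reversal theorem shows that this bound is not tight in general. Our contribution is a matching, efficient upper bound for moderate delays. It implies that in this range reversal changes the regret by at most a constant factor.

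Delayed feedback was studied by \citet{WO}, who obtained the optimal rate for a fixed delay, and by \citet{QK} for varying delays. \citet{HIMM} treat asynchronous agents, where the visible set need not grow with time. The last two works bound the regret in terms of the number of missing observations and do not need to know the graph in advance. We use knowledge of the graph to be optimal for each pattern of missing observations. For agents that share losses only with their neighbors, \citet{CCM} give bounds in terms of independence and clique cover numbers.

Orthogonal representations and the number $\vartheta$ are due to \citet{Lovasz}. Our proof of Theorem~\ref{thm:stable} borrows two known devices. One is the dyadic factorization of the triangular all-ones matrix, familiar from private counting \citep{DNPR}. The other is the use of tensor power series to correct inner products, as in Krivine's proof of Grothendieck's inequality \citep[see][]{AN}. The series we need is the Drury--Arveson kernel $1/(1-\ip{x}{y})$. Section~\ref{sec:exact} uses a Gaussian version of the potential of \citet{Cover}.

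\section{Model and Preliminaries}

\subsection{Online learning preliminaries}

Let $K\ge2$ and let $\cX$ be the set of distributions on $[K]$. An adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$ and the learner plays $x_1,\dots,x_T\in\cX$. The regret is
\[
\sum_{t=1}^T\ip{x_t}{\ell_t}-\min_{i\in[K]}\sum_{t=1}^T\ell_{t,i}.
\]
Logarithms are natural unless a base is shown, and $\phi$ and $\Phi$ denote the standard normal density and distribution function. We use the analysis of Hedge \citep{FS} in the following form.

\begin{lemma}\label{lem:hedge}
Let $L\in[0,\Delta]^K$ and $0<\eta\le1/\Delta$. If $i,j$ are independent samples from $w\in\cX$, then
\[
\E L_i\le-\frac1\eta\log\E e^{-\eta L_i}+\eta\E(L_j-L_i)^2 .
\]
\end{lemma}
\begin{proof}
By Jensen's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$,
\[
e^{\eta\E L_j}\E e^{-\eta L_i}\le\E e^{\eta(L_j-L_i)}\le1+\eta^2\E(L_j-L_i)^2 .
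\]
Take logarithms.
\end{proof}

\subsection{Temporal feedback graphs}

A temporal feedback graph $\cS$ consists of sets $S_t\subseteq[T]\setminus\{t\}$. An \emph{$\cS$-learning algorithm} knows $\cS$ and chooses $x_t$ as a function of $(\ell_s)_{s\in S_t}$. We write $\Reg_K(\cS)$ for the least worst-case regret of such an algorithm. Two rounds are \emph{adjacent} if one sees the other. The graph is \emph{symmetric} if adjacent rounds always see each other, and \emph{acyclic} if it has no directed cycle. The subgraph induced on a set $B$ of rounds is $\cS[B]$.

An \emph{order} is a sequence of rounds in which each member sees all earlier members. By the duality theorem of \citet{GS},
\begin{equation}\label{eq:ub}
\UB(\cS)=\max\Big\{\sum_t\mu_t:\ \mu\ge0,\ \sum_{t\in C}\mu_t^2\le1\text{ for every order }C\Big\}.
\end{equation}

For an integer $\Delta\in[T]$, the number of \emph{overdue} observations is
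\[
E_\Delta=\#\{(s,t):\ s<t-\Delta,\ s\notin S_t\}.
\]
The graph has \emph{maximum delay} at most $\Delta$ if $E_\Delta=0$. The \emph{blocks} $B_1,B_2,\dots$ are the consecutive intervals of $\Delta$ rounds, the last of which may be shorter. Edge directions affect our additive term through the quantity
\[
\kappa=\begin{cases}1&\text{if $\cS$ is symmetric,}\\ 2\lceil\log_2(2\Delta)\rceil^2&\text{if $\cS$ is acyclic and not symmetric,}\\ \Delta&\text{otherwise.}\end{cases}
\]

\subsection{The theta program}

The Lov\'asz number $\vartheta(G)$ of an undirected graph is the maximum of $\sum_t\ip{c}{v_t}^2$ over unit vectors $c$ and $v_t$ such that adjacent vertices have orthogonal vectors \citep{Lovasz}. Here and in \eqref{eq:theta}, it makes no difference whether we require $\|v_t\|=1$ or $\|v_t\|\le1$, since each vector can be padded in a new coordinate of its own.

\begin{lemma}\label{lem:basic}
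Let $G$ be the undirected graph underlying $\cS$.
\begin{enumerate}
\item[(a)] $\sqrt T\le\Th(\cS)\le\min\{\sqrt{T\vartheta(G)},\UB(\cS)\}$.
\item[(b)] If $\theta^2=\sum_k\Th(\cS[B_k])^2$, then $T\le\theta^2\le\Th(\cS)^2\le3\theta^2+2E_\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Orthonormal vectors give the lower bound. For the upper bounds, take optimal $v_t$ and let $c$ be the unit vector along their sum, so that $\Th(\cS)=\sum_t\ip c{v_t}$. Cauchy--Schwarz gives the first upper bound. By Bessel's inequality, $\mu_t=|\ip c{v_t}|$ is feasible in \eqref{eq:ub}, which gives the second.

(b) Part (a) gives $\theta^2\ge T$. Placing optimal solutions for the blocks in mutually orthogonal subspaces gives $\Th(\cS)\ge\theta$. Now let $v_t$ be feasible for $\cS$ and put $V_k=\sum_{t\in B_k}v_t$. Then
\[
\sum_{|k-k'|\le1}\ip{V_k}{V_{k'}}\le3\sum_k\|V_k\|^2\le3\theta^2 .
\]
If $s<t$ lie in blocks whose indices differ by at least two, then $s<t-\Delta$, so $\ip{v_s}{v_t}=0$ unless $(s,t)$ is overdue. Such pairs contribute at most $2E_\Delta$ to $\|\sum_tv_t\|^2$.
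\end{proof}

For transitive graphs, $\Th(\cS)=\UB(\cS)$. Indeed, given an optimal $\mu$ in \eqref{eq:ub}, the Brownian motion construction of \citet{GS} assigns each round an interval $I_t\subseteq[0,1]$ of length $\mu_t^2$, with no overlap between adjacent rounds. The normalized indicators of these intervals in $L^2[0,1]$ are feasible in \eqref{eq:theta} and have inner products $\mu_t$ with the constant function. Our characterization therefore agrees with theirs where both apply.

\section{Algorithms}\label{sec:algs}

\subsection{Order decompositions are sub-optimal}

An \emph{order decomposition} runs one learner on each order, using only the losses of that order. In each round it plays a convex combination of their actions, with coefficients that do not depend on the losses. The algorithm of \citet{GS} has this form. If the maximum delay is $\Delta$, the residue classes modulo $\Delta+1$ are orders, so $\UB(\cS)\le\sqrt{(\Delta+1)T}$. On the following graphs, constructed in Appendix~\ref{app:graphs}, order decompositions can do little better than this.

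\begin{lemma}\label{lem:graphs}
For infinitely many $\Delta$ there is an integer $r=\Delta^{o(1)}$ with the following property. For every $m\ge1$ there is an acyclic graph $\cS_{\Delta,m}$ on $T=m\Delta$ rounds, of maximum delay at most $\Delta$, such that $\Th(\cS_{\Delta,m})\le\sqrt{2rT}$ and every order has at most $r$ rounds in each block.
\end{lemma}

\begin{lemma}\label{lem:orders-fail}
With two experts, every order decomposition has worst-case regret $\Omega(\sqrt{T\Delta/r})$ on $\cS_{\Delta,m}$.
\end{lemma}
\begin{proof}
Each component learner reads at most $mr$ losses. Let $\eps=1/(8\sqrt{mr})$, draw a uniform sign $\zeta$, and let $\ell_t=(X_t,1/2)$, where the $X_t$ are independent Bernoulli variables of mean $1/2+\zeta\eps$. The laws of $mr$ losses under the two signs have KL divergence at most $12mr\eps^2<1/5$. By Pinsker's inequality their total variation distance is at most $1/3$. Each component therefore puts expected mass at least $1/3$ on the expert with the larger mean loss, and so does any fixed convex combination of components. The expected regret is at least $\eps T/3$.
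\end{proof}

For $m=\Delta$ this regret is $T^{3/4-o(1)}$, whereas Theorem~\ref{thm:upper} below gives $T^{1/2+o(1)}$.

\subsection{An algorithm based on pairwise comparisons}

If we hold the Hedge distribution fixed throughout a block, Lemma~\ref{lem:hedge} charges us for the square of the total difference in loss between two random experts. We will use the losses visible inside the block to win most of this charge back.

Fix a parameter $\Lambda\ge\Delta$. For a block $B$, consider the following \emph{block program} in the variables $A\in\R^{B\times B}$ and $d\in\R^B$.
\begin{align}
\text{Minimize}\quad&\sum_{t\in B}d_t\notag\\
\text{Subject to}\quad&\Big(\sum_{t\in B}z_t\Big)^2\le\sum_{t\in B}d_tz_t^2+\ip z{Az}-\frac{\|Az\|^2}{\Lambda}\quad\text{for all }z\in\R^B\label{eq:block}\\
&A_{t,s}=0\quad\text{if }s\notin S_t\notag\\
&d_t\ge0\quad\text{for all }t\in B\notag
\end{align}
One can read $(Az)_t$ as a bet on $z_t$ that is placed using only visible rounds. The term $\ip z{Az}$ is the total payoff of the bets. The last term in \eqref{eq:block} will pay for truncating them with $\clip(u)=\max\{-1,\min\{1,u\}\}$.

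\begin{algorithm}
\caption{Hedge with pairwise comparisons}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A graph $\cS$, parameters $\Lambda\ge\Delta$, and a feasible solution of the program of each block.
\STATE Let $D=\sum_{t=1}^Td_t$ and $\eta=\min\big\{1/\Lambda,\ \sqrt{2\log K/(D+2E_\Delta)}\big\}$.
\FOR{each block $B_k$, with matrix $A$, and each round $t\in B_k$}
\STATE Let $H_k=B_{k-2}\cup B_{k-4}\cup\cdots$, and define $w_t\in\cX$ by $w_{t,i}\propto\exp\big(-\eta\sum_{s\in H_k\cap S_t}\ell_{s,i}\big)$.
\STATE For $i,j\in[K]$, let $h_t^{ij}=\clip\big(2\eta\sum_{s\in B_k\cap S_t}A_{t,s}(\ell_{s,j}-\ell_{s,i})\big)$.
\STATE Play $x_{t,i}=w_{t,i}\big(1+\sum_jw_{t,j}h_t^{ij}\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $h_t^{ji}=-h_t^{ij}$, the action $x_t$ in Algorithm~\ref{alg:main} is the law of the following experiment: draw $i,j$ independently from $w_t$, then output $i$ with probability $(1+h_t^{ij})/2$ and $j$ otherwise. Thus $x_t\in\cX$. It depends only on the losses in $S_t$ and can be computed in time $O(KT+K^2)$.

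\begin{theorem}\label{thm:alg}
The regret of Algorithm~\ref{alg:main} is at most $\sqrt{8(D+2E_\Delta)\log K}+2\Lambda\log K$.
\end{theorem}
\begin{proof}
First suppose that every round of $B_k$ draws its pair from the ideal distribution $w_i^{(k)}\propto\exp(-\eta\sum_{s\in H_k}\ell_{s,i})$ in place of $w_t$.

Fix a block $B_k$ and a pair $i,j$. Write $L=\sum_{t\in B_k}\ell_t$ and $z_t=\ell_{t,j}-\ell_{t,i}\in[-1,1]$. Given the pair, the expected loss in round $t$ is $(\ell_{t,i}+\ell_{t,j})/2-h_t^{ij}z_t/2$. Using $|u-\clip(u)|\le u^2/4$, then $\eta\le1/\Lambda$ and \eqref{eq:block}, we get
\[
\frac12\sum_{t\in B_k}h_t^{ij}z_t\ge\eta\ip z{Az}-\frac{\eta^2}2\|Az\|^2\ge\eta(L_j-L_i)^2-\eta\sum_{t\in B_k}d_t .
\]
Average over $i,j\sim w^{(k)}$ and apply Lemma~\ref{lem:hedge}. The loss in the block is at most
\[
\E L_i-\eta\E(L_j-L_i)^2+\eta\sum_{t\in B_k}d_t\le-\frac1\eta\log\sum_iw_i^{(k)}e^{-\eta L_i}+\eta\sum_{t\in B_k}d_t .
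\]
The logarithmic terms telescope over the odd blocks. If $O$ is the union of these blocks, their sum is
\[
-\frac1\eta\log\Big(\frac1K\sum_ie^{-\eta\sum_{t\in O}\ell_{t,i}}\Big)\le\min_i\sum_{t\in O}\ell_{t,i}+\frac{\log K}\eta .
\]
The same holds for the even blocks, so the ideal learner has regret at most $2(\log K)/\eta+\eta D$.

Now let $t\in B_k$ and $m_t=|H_k\setminus S_t|$. Every $s\in H_k$ satisfies $s<t-\Delta$, so $\sum_tm_t\le E_\Delta$. We have $w_{t,i}\ge e^{-\eta m_t}w_i^{(k)}$ for all $i$. The real and ideal laws of the pair $(i,j)$ are therefore within total variation distance $1-e^{-2\eta m_t}\le2\eta m_t$. Given the pair, both learners have the same expected loss, and it lies in $[0,1]$. Hence the regret of Algorithm~\ref{alg:main} is at most $2(\log K)/\eta+\eta(D+2E_\Delta)$. Substituting $\eta$ completes the proof.
\end{proof}

It remains to show that the block program has value $O(\Th(\cS[B])^2)$ for a parameter $\Lambda$ that is not much larger than $\Delta$.

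\subsection{The dual program and an efficient learning algorithm}

Given vectors $(v_t)_{t\in B}$, let $P_t$ be the orthogonal projection onto the span of $\{v_s:s\in S_t\cap B\}$.

\begin{lemma}\label{lem:dual}
The value of the block program is
\[
\max\Big\{\Big\|\sum_{t\in B}v_t\Big\|^2-\frac\Lambda4\sum_{t\in B}\|P_tv_t\|^2:\ \|v_t\|\le1\text{ for all }t\in B\Big\}.
\]
For integer $\Lambda$, a feasible solution within $1$ of this value can be found in time polynomial in $\Delta$ and $\Lambda$.
\end{lemma}

The proof is a standard duality computation and appears in Appendix~\ref{app:dual}. The theta program requires $P_tv_t=0$, whereas the program in Lemma~\ref{lem:dual} only penalizes $P_tv_t$. The next theorem shows that this freedom is worth little.

\begin{theorem}[Stability of the theta program]\label{thm:stable}
For every block $B$ and all vectors $(v_t)_{t\in B}$ of norm at most $1$,
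\[
\Big\|\sum_{t\in B}v_t\Big\|\le3\,\Th(\cS[B])+3\sqrt\kappa\sum_{t\in B}\|P_tv_t\| .
\]
\end{theorem}

Subtracting $P_tv_t$ from each $v_t$ does not prove this, because it also changes the vectors to which $v_t$ must be orthogonal. Instead we pass to a larger space, where the first-order errors cancel and the second-order errors can be removed exactly. The larger space is built from the following vectors.

\begin{lemma}\label{lem:split}
There are a unit vector $e$, unit vectors $(b_t)_{t\in B}$ and vectors $(a_t)_{t\in B}$ such that:
\begin{enumerate}
\item[(i)] $\ip e{b_t}=1/\sqrt2$, $\ip e{a_t}=0$ and $\|a_t\|^2\le\kappa$ for all $t$;
\item[(ii)] if $s,t$ are adjacent, then $\ip{a_t}{b_s}+\ip{a_s}{b_t}=\ip{b_s}{b_t}$;
\item[(iii)] if $s,t$ are adjacent and $s\notin S_t$, then $\ip{a_t}{b_s}=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case, $e$ and the vectors named $f$ form an orthonormal family.

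If $\cS$ is symmetric, take $b_t=(e+f)/\sqrt2$ and $a_t=f/\sqrt2$. Condition (iii) is vacuous.

For a general graph, choose $S_t'\subseteq S_t\cap B$ so that exactly one of $s\in S'_t$ and $t\in S'_s$ holds for each adjacent pair in $B$. Take $b_t=(e+f_t)/\sqrt2$ and $a_t=\sum_{s\in S'_t}f_s/\sqrt2$. For $s\ne t$ we have $\ip{b_s}{b_t}=1/2$, while $\ip{a_t}{b_s}$ is $1/2$ if $s\in S'_t$ and $0$ otherwise.

If $\cS$ is acyclic, let $m=\lceil\log_2(2\Delta)\rceil$. Identify the rounds of $B$ with distinct binary strings of length $m$, so that $s$ precedes $t$ lexicographically whenever $s\in S_t$. With one vector $f_\rho$ for each nonempty string $\rho$ of length at most $m$, set
\[
b_t=\frac e{\sqrt2}+\frac1{\sqrt{2m}}\sum_{\substack{\rho\text{ a nonempty}\\\text{prefix of }t}}f_\rho,\qquad
a_t=\sqrt{2m}\sum_{\substack{\rho:\ \rho1\text{ is a}\\\text{prefix of }t}}\Big(\frac12+\frac{|\rho|}{2m}\Big)f_{\rho0}.
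\]
Then $\|b_t\|=1$ and $\|a_t\|^2\le2m^2$. If $s\ne t$ have longest common prefix $\rho$, then $\ip{b_s}{b_t}=1/2+|\rho|/(2m)$. The inner product $\ip{a_t}{b_s}$ equals this number if $s$ precedes $t$, and is $0$ otherwise. This gives (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We may assume $\sum_tv_t\ne0$. Let $c$ be the unit vector in its direction, and define
\[
p_t=(P_tv_t)\otimes a_t,\qquad y_t=v_t\otimes b_t-p_t .
\]

\emph{Step 1: the first-order errors cancel.} Let $s,t$ be adjacent. If $s\in S_t$, then $\ip{P_tv_t}{v_s}=\ip{v_t}{v_s}$. If $s\notin S_t$, then $\ip{a_t}{b_s}=0$ by (iii). In both cases $\ip{p_t}{v_s\otimes b_s}=\ip{v_s}{v_t}\ip{a_t}{b_s}$, and the same holds with $s$ and $t$ exchanged. By (ii),
\begin{equation}\label{eq:first-order}
\ip{y_s}{y_t}=\ip{v_s}{v_t}\big(\ip{b_s}{b_t}-\ip{a_t}{b_s}-\ip{a_s}{b_t}\big)+\ip{p_s}{p_t}=\ip{p_s}{p_t}.
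\end{equation}

\emph{Step 2: discarding rounds with large error.} Write $y_t=\eps_t(c\otimes e)+r_t$ with $r_t\perp c\otimes e$. By (i), $\eps_t=\ip c{v_t}/\sqrt2$, so
\begin{equation}\label{eq:eps-sum}
\Big\|\sum_tv_t\Big\|=\sqrt2\sum_t\eps_t .
\end{equation}
Let $U=\{t\in B:\eps_t>2\|p_t\|\}$. The other rounds satisfy
\begin{equation}\label{eq:outside}
\sum_{t\in B\setminus U}\eps_t\le2\sqrt\kappa\sum_{t\in B}\|P_tv_t\| .
\end{equation}
For $t\in U$ we have $\eps_t>0$ and $\|y_t\|\le1+\eps_t/2\le3/2$.

\emph{Step 3: removing the second-order errors.} For $t\in U$ let $q_t=p_t/\eps_t$, so that $\|q_t\|<1/2$, and let
\[
k_t=1\oplus q_t\oplus q_t^{\otimes2}\oplus q_t^{\otimes3}\oplus\cdots .
\]
Then $\ip{k_s}{k_t}=1/(1-\ip{q_s}{q_t})$ and $\|k_t\|^2\le4/3$. For adjacent $s,t\in U$, equation \eqref{eq:first-order} says that
\[
\ip{r_s}{r_t}=\ip{p_s}{p_t}-\eps_s\eps_t=-\eps_s\eps_t\big(1-\ip{q_s}{q_t}\big).
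\]
Define $u_t=\eps_t\oplus(r_t\otimes k_t)$ for $t\in U$, and $u_t=0$ for $t\in B\setminus U$. For adjacent $s,t\in U$,
\[
\ip{u_s}{u_t}=\eps_s\eps_t+\ip{r_s}{r_t}\ip{k_s}{k_t}=0 .
\]
Moreover, $\|u_t\|^2\le\frac43\|y_t\|^2\le3$ on $U$. The vectors $u_t/\sqrt3$ span a finite-dimensional space and are feasible for the theta program of $\cS[B]$. Reading off the first coordinate of their sum gives $\sum_{t\in U}\eps_t\le\sqrt3\,\Th(\cS[B])$. Combine this with \eqref{eq:eps-sum} and \eqref{eq:outside}, and note that $\sqrt6$ and $2\sqrt2$ are less than $3$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every temporal feedback graph $\cS$ and every $\Delta\in[T]$, one can construct and run, in time polynomial in $T$ and $K$, an $\cS$-learning algorithm with regret at most
\[
13\sqrt{\big(\Th(\cS)^2+E_\Delta\big)\log K}+144\,\kappa\Delta\log K .
\]
\end{theorem}
\begin{proof}
Take $\Lambda=72\kappa\Delta$. By Theorem~\ref{thm:stable} and Cauchy--Schwarz, vectors of norm at most $1$ satisfy
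\[
\Big\|\sum_{t\in B}v_t\Big\|^2\le18\,\Th(\cS[B])^2+18\kappa\Delta\sum_{t\in B}\|P_tv_t\|^2 .
\]
Lemma~\ref{lem:dual} then provides a feasible solution of value at most $18\,\Th(\cS[B])^2+1\le19\,\Th(\cS[B])^2$ for each block. By Lemma~\ref{lem:basic}(b), $D\le19\,\Th(\cS)^2$. Apply Theorem~\ref{thm:alg}.
\end{proof}

\section{Lower bounds}\label{sec:lbs}

\subsection{A matching lower bound}

Vectors that are feasible for the theta program can be rounded to losses that no round can predict. For two experts the resulting bound is due to \citet{LL}. To gain the factor $\sqrt{\log K}$, we round independently for each expert and use a solution in which no single round contributes too much.

\begin{theorem}\label{thm:lower}
There is a universal constant $\gamma>0$ such that every graph with $E_\Delta\le T$ satisfies
\[
\Reg_K(\cS)\ge\gamma\min\big\{\Th(\cS)\sqrt{\log K},\ \Th(\cS)^2/\Delta\big\}.
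\]
\end{theorem}
\begin{proof}
Place optimal solutions of the theta programs of the blocks in mutually orthogonal subspaces. The resulting vectors $v_t$ are feasible for $\cS$, and their sum has norm $\theta$ in the notation of Lemma~\ref{lem:basic}(b). Since $E_\Delta\le T\le\theta^2$, that lemma gives $\theta^2\ge\Th(\cS)^2/5$.

Let $c=\sum_tv_t/\theta$ and $\mu_t=\ip c{v_t}$. Only the block of $t$ contributes to $\mu_t$, so $|\mu_t|\le\Delta/\theta$. Keeping $c$ fixed, pad the $v_t$ to unit length and flip their signs as needed. We then have $0\le\mu_t\le\Delta/\theta$ and $\sum_t\mu_t\ge\theta$.

Draw independent standard Gaussian vectors $g_1,\dots,g_K$ and set $\ell_{t,i}=\mathbf 1\{\ip{v_t}{g_i}<0\}$. Since $v_t$ is orthogonal to $v_s$ for all $s\in S_t$, the loss $\ell_t$ is independent of everything round $t$ sees. Every learner therefore has expected loss $1/2$ in each round.

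Let $i^*$ maximize $\ip c{g_i}$, and let $M$ be the maximum. Given $M$, the variable $\ip{v_t}{g_{i^*}}$ is normal with mean $\mu_tM$ and variance $1-\mu_t^2$. Hence $1/2-\E\ell_{t,i^*}=\E\psi_t(M)$, where
\[
\psi_t(x)=\Phi\Big(\frac{\mu_tx}{\sqrt{1-\mu_t^2}}\Big)-\frac12
\]
is interpreted as $\operatorname{sign}(x)/2$ if $\mu_t=1$. This function is odd and nondecreasing, and $\psi_t(x)\ge\min\{1,\mu_tx\}/3$ for $x\ge0$.

Define $\xi>0$ by $\Phi(-\xi)=1/(2K)$, so that $\xi=\Theta(\sqrt{\log K})$. The density $K\Phi(x)^{K-1}\phi(x)$ of $M$ is at least as large at $x$ as at $-x$ for every $x\ge0$. Therefore
\[
\E\psi_t(M)\ge\psi_t(\xi)\big(\Pr[M\ge\xi]-\Pr[M\le-\xi]\big)\ge\psi_t(\xi)\Big(1-e^{-1/2}-\frac1{16}\Big)\ge\frac{\min\{1,\mu_t\xi\}}{10}.
\]
Finally, $\min\{1,\mu_t\xi\}\ge\mu_t\min\{\theta/\Delta,\xi\}$. Summing over $t$, the expected regret is at least $\min\{\theta^2/\Delta,\theta\xi\}/10$.
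\end{proof}

\begin{corollary}\label{cor:main}
If $E_\Delta\le T$ and $\kappa\Delta\sqrt{\log K}=O(\Th(\cS))$, then
\[
\Reg_K(\cS)=\Theta\big(\Th(\cS)\sqrt{\log K}\big),
\]
and Algorithm~\ref{alg:main} attains this regret in polynomial time. The second hypothesis holds whenever $\kappa\Delta\le\sqrt{T/\log K}$, and the implied constants are then universal.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, using $T\le\Th(\cS)^2$ and $\kappa\ge1$.
\end{proof}

\subsection{The additive term is necessary}

The additive term in Theorem~\ref{thm:upper} cannot be replaced by $o(\Delta)$, even for two experts. The acyclic graphs of \citet{LL} have regret at least $T/24$, while their reversals have regret $o(T)$. Since $\Th$ is invariant under reversal and $\Reg_2\ge\Th/\pi$, these graphs have $\Th=o(T)$, and we may take $\Delta=T$. We now show that with more experts, the additive term takes over as soon as the delay exceeds $\sqrt T$ by a polynomial factor.

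\begin{lemma}\label{lem:order-experts}
Let $R\subseteq[T]$. If $\cS[R]$ has at most $K$ orders, counting the empty one, then $\Reg_K(\cS)\ge|R|/2$.
\end{lemma}
\begin{proof}
All losses outside $R$ are zero. Create one expert for each order $C$ of $\cS[R]$. In round $t\in R$, this expert has loss $0$ if every member of $C$ sees $t$, and loss $1$ otherwise. Any remaining experts have loss $1$ throughout $R$. The expert of the empty order has total loss $0$. Name the experts by a uniformly random bijection with $[K]$.

Fix $t\in R$. If $C$ has loss $0$ in round $t$, then prepending $t$ gives another order $(t,C)$. It has loss $1$ in round $t$, because $t\notin S_t$, and it has the same loss as $C$ in every round of $S_t$. The pairs $\{C,(t,C)\}$ are disjoint. Exchanging the names within all these pairs preserves the law of the naming and the view of round $t$, so it leaves $x_t$ unchanged. No name has loss $0$ in round $t$ both before and after the exchange. The learner's expected loss in round $t$ is therefore at least $1/2$.
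\end{proof}

\begin{theorem}\label{thm:additive}
Let $\cS=\cS_{\Delta,m}$ and $r$ be as in Lemma~\ref{lem:graphs}, and let $K=(\Delta+1)^{rk}$ for an integer $1\le k\le m$. Then
\[
\Reg_K(\cS)\ge k\Delta/2=\Delta^{1-o(1)}\log K .
\]
In particular, for every $\beta\in(1/2,1]$ there are acyclic graphs of maximum delay at most $T^\beta$, and numbers of experts with $\log K=T^{o(1)}$, such that $\Th(\cS)=T^{1/2+o(1)}$ but $\Reg_K(\cS)=\Omega(T^\beta)$.
\end{theorem}
\begin{proof}
Let $R$ be the union of the first $k$ blocks. In an acyclic graph an order is determined by its set of rounds. It has at most $r$ rounds in each block, so $\cS[R]$ has at most $(\Delta+1)^{rk}$ orders. Apply Lemma~\ref{lem:order-experts}. For the last claim, take $k=1$ and $m=\lceil\Delta^{1/\beta-1}\rceil$.
\end{proof}

\section{Graphs of constant delay}\label{sec:exact}

For two experts and constant delay, the same approach identifies the leading constant. Following \citet{LL}, call a law on signs $z\in\{-1,1\}^T$ \emph{unpredictable} if $\E[z_t\mid z_{S_t}]=0$ for all $t$. Let $\sigma(\cS)^2$ be the maximum of $\E(\sum_tz_t)^2$ over unpredictable laws. Independent signs show that $\sigma(\cS)^2\ge T$. Moreover,
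\begin{equation}\label{eq:sigma}
\sqrt{2/\pi}\;\Th(\cS)\le\sigma(\cS)\le\Th(\cS).
\end{equation}
The upper bound holds because unpredictable signs, viewed as vectors in $L^2$, are feasible in \eqref{eq:theta}. For the lower bound, take optimal unit vectors $v_t$, the unit vector $c$ along their sum, and a standard Gaussian vector $g$. The signs $z_t=\operatorname{sign}\ip{v_t}g$ are unpredictable and satisfy $\E[z_t\ip cg]=\sqrt{2/\pi}\,\ip c{v_t}$. Sum over $t$ and apply Cauchy--Schwarz.

\begin{theorem}\label{thm:exact}
Fix $\Delta$. As $T\to\infty$, uniformly over all graphs of maximum delay at most $\Delta$,
\[
\Reg_2(\cS)=(1+o(1))\,\frac{\sigma(\cS)}{\sqrt{2\pi}} .
\]
\end{theorem}
\begin{proof}
With $z_t=\ell_{t,2}-\ell_{t,1}$ and $h_t=x_{t,1}-x_{t,2}$, the regret is $\frac12(|\sum_tz_t|-\sum_th_tz_t)$. For the upper bound we may assume that the $z_t$ are signs. Otherwise the learner rounds them independently to signs with the same means and plays its expected action. As $t\notin S_t$, rounding preserves the expectation of $h_tz_t$, and it cannot decrease that of $|\sum_tz_t|$.

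Fix $n\ge\Delta$. Cut $[T]$ into \emph{segments} $I_1,\dots,I_m$ of $n$ rounds, alternating with \emph{gaps} of $\Delta$ rounds. We begin with a segment, and the last piece may be shorter. Each round of a segment sees all earlier segments, and each round of a gap sees all earlier gaps. There are at most $T/n$ gaps. Let $\sigma_k=\sigma(\cS[I_k])\in[1,n]$ and $\bar\sigma^2=\sum_k\sigma_k^2$. We claim that
\begin{equation}\label{eq:sigma-bar}
\bar\sigma\le\sigma(\cS)\le\bar\sigma+\Delta\sqrt{T/n}.
\end{equation}
For the first inequality, use independent optimal laws on the segments and independent signs in the gaps. For the second, note that an unpredictable law restricts to an unpredictable law on each segment. Under such a law the sums over distinct segments are uncorrelated, as are the sums over distinct gaps. The triangle inequality in $L^2$ gives the claim.

\emph{Lower bound.} Use independent optimal laws on the segments and $z_t=0$ in the gaps. Every learner has expected regret $\frac12\E|\sum_tz_t|$. The segment sums are independent, centered and bounded by $n$, with total variance $\bar\sigma^2\ge T/2$. By the central limit theorem, the expected regret is $(1+o(1))\bar\sigma/\sqrt{2\pi}$, uniformly in $\cS$.

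\emph{Upper bound.} On the gaps, run Hedge with one update per gap. Its regret is at most a universal constant times $\Delta\sqrt{T/n}$. In the treatment of the segments below, constants may depend on $n$.

The quantity $\sigma_k^2$ is the value of a finite linear program over laws. Its dual provides functions $g_t$ of $z_{S_t\cap I_k}$ such that, for all signs,
\begin{equation}\label{eq:lp}
Z_k^2\le\sigma_k^2+\sum_{t\in I_k}z_tg_t,\qquad\text{where }Z_k=\sum_{t\in I_k}z_t .
\end{equation}
There are finitely many graphs on at most $n$ rounds, so we can take $|g_t|\le C$ for a constant $C=C(n)$.

Let $u(y,\tau)=\E|y+\sqrt\tau N|$ for a standard normal $N$. Then $u_y=2\Phi(y/\sqrt\tau)-1$ and $u_{yy}=2u_\tau=2\phi(y/\sqrt\tau)/\sqrt\tau\ge0$. For $\tau\ge1$, the derivatives $u_{yyy}$, $u_{y\tau}$ and $u_{\tau\tau}$ are $O(1/\tau)$. Put $y_k=Z_1+\dots+Z_k$ and $\tau_k=1+\sum_{j>k}\sigma_j^2\ge1+m-k$. Taylor's theorem and \eqref{eq:lp} give
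\begin{align*}
u(y_k,\tau_k)-u(y_{k-1},\tau_{k-1})&=u_yZ_k+\tfrac12u_{yy}(Z_k^2-\sigma_k^2)+O(1/\tau_k)\\
&\le\sum_{t\in I_k}z_t\big(u_y+\tfrac12u_{yy}g_t\big)+O(1/\tau_k),
\end{align*}
with derivatives evaluated at $(y,\tau)=(y_{k-1},\tau_{k-1})$. In round $t\in I_k$, play $h_t=\clip(u_y+\frac12u_{yy}g_t)$.

To bound the effect of clipping, let $a=|y|/\sqrt\tau$. The standard tail bound gives $1-|u_y|=2\Phi(-a)\ge\phi(a)/(1+a)$, while $|\frac12u_{yy}g_t|\le C\phi(a)/\sqrt\tau$. Clipping can therefore occur only if $C(1+a)>\sqrt\tau$. In that case it changes the action by at most
\[
C\phi(a)/\sqrt\tau\le C^2(1+a)\phi(a)/\tau=O(1/\tau_k).
\]
Summing over the segments,
\[
|y_m|-\sum_k\sum_{t\in I_k}h_tz_t\le u(0,1+\bar\sigma^2)+O(\log T)=\sqrt{2/\pi}\;\bar\sigma+O(\log T),
\]
where we used $|y_m|\le u(y_m,1)$. The regret on the segments is thus at most $\bar\sigma/\sqrt{2\pi}+O(\log T)$.

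The theorem follows from the two bounds, \eqref{eq:sigma-bar} and $\sigma(\cS)\ge\sqrt T$, by letting $T\to\infty$ and then $n\to\infty$.
\end{proof}

By \eqref{eq:sigma}, the two-expert regret of a graph of constant delay lies asymptotically between $\Th(\cS)/\pi$ and $\Th(\cS)/\sqrt{2\pi}$.

\begin{thebibliography}{99}

\bibitem[Alon and Naor(2006)]{AN}
N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM Journal on Computing}, 35(4):787--803, 2006.

\bibitem[Boyd and Vandenberghe(2004)]{BV}
S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem[Cesa-Bianchi et~al.(2020)]{CCM}
N.~Cesa-Bianchi, T.~Cesari, and C.~Monteleoni. Cooperative online learning: Keeping your neighbors updated. In \emph{Algorithmic Learning Theory}, 2020.

\bibitem[Cover(1965)]{Cover}
T.~M. Cover. Behavior of sequential predictors of binary sequences. In \emph{Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, 1965.

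\bibitem[Dwork et~al.(2010)]{DNPR}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{Symposium on Theory of Computing}, 2010.

\bibitem[Feige(1997)]{Feige}
U.~Feige. Randomized graph products, chromatic numbers, and the Lov\'asz $\vartheta$-function. \emph{Combinatorica}, 17(1):79--90, 1997.

\bibitem[Feige and Kilian(1998)]{FK}
U.~Feige and J.~Kilian. Zero knowledge and the chromatic number. \emph{Journal of Computer and System Sciences}, 57(2):187--199, 1998.

\bibitem[Freund and Schapire(1997)]{FS}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Gatmiry and Schneider(2024)]{GS}
K.~Gatmiry and J.~Schneider. Adversarial online learning with temporal feedback graphs. In \emph{Conference on Learning Theory}, PMLR 247:4548--4572, 2024.

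\bibitem[Gr\"otschel et~al.(1988)]{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hsieh et~al.(2022)]{HIMM}
Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Li and Li(2026)]{LL}
S.~Li and J.~Li. The direction of feedback can determine online learnability. arXiv:2612.33697, 2026.

\bibitem[Lov\'asz(1979)]{Lovasz}
L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory}, 25(1):1--7, 1979.

\bibitem[Quanrud and Khashabi(2015)]{QK}
K.~Quanrud and D.~Khashabi. Online learning with adversarial delays. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Weinberger and Ordentlich(2002)]{WO}
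M.~J. Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48(7):1959--1976, 2002.

\end{thebibliography}

\appendix

\section{Graphs with short orders and a small theta value}\label{app:graphs}

For an undirected graph $G$ on $[\Delta]$, let $G^{(m)}$ be the feedback graph consisting of $m$ consecutive copies of $G$. Each round sees its earlier neighbors in its own copy and all rounds of earlier copies. This graph is acyclic and has maximum delay at most $\Delta$. Every order meets each copy in a clique of $G$.

\begin{proof}[Proof of Lemma~\ref{lem:graphs}]
\citet{Feige} proved that for infinitely many $N$ there is an $N$-vertex graph $H$, with independence number $\alpha(H)$, such that $\vartheta(H)\ge\alpha(H)N/r$ with $r=2^{O(\sqrt{\log N})}$. We may take $r$ to be an integer. Since $\vartheta(H)\le N$ and $\alpha(H)\ge1$, we have $\alpha(H)\le r$ and $\vartheta(H)\ge N/r$.

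Choose unit vectors $c$ and $u_t$ attaining $\vartheta(H)$, and let $U=\{t:\ip c{u_t}^2\ge1/(2r)\}$. Then $\Delta:=|U|\ge N/(2r)$, so $r=\Delta^{o(1)}$. Let $G$ be the complement of $H[U]$. Its cliques have at most $r$ vertices.

Let unit vectors $c'$ and $v_t$ attain $\vartheta(G)$. Any two vertices of $U$ are adjacent in $H$ or in $G$, so the vectors $u_t\otimes v_t$ are orthonormal. Bessel's inequality gives $\sum_{t\in U}\ip c{u_t}^2\ip{c'}{v_t}^2\le1$, and hence $\vartheta(G)\le2r$.

Set $\cS_{\Delta,m}=G^{(m)}$. In any feasible solution of \eqref{eq:theta}, vectors from different copies are orthogonal. By Lemma~\ref{lem:basic}(a), the sum over one copy has squared norm at most $2r\Delta$. Thus $\Th(\cS_{\Delta,m})^2\le2rT$.
\end{proof}

The same construction gives the hardness of $\UB$ mentioned in the introduction. If $G$ is covered by $\Delta^\eps$ cliques, then \eqref{eq:ub} gives $\UB(G^{(m)})\le\sqrt{T\Delta^\eps}$. If all cliques of $G$ have at most $\Delta^\eps$ vertices, it gives $\UB(G^{(m)})\ge\sqrt{T\Delta^{1-\eps}}$. For every fixed $\eps\in(0,1/2)$, these two cases cannot be distinguished in polynomial time unless $\mathsf{NP}\subseteq\mathsf{ZPP}$ \citep{FK}. Taking $m=\Delta^2$ and $K=2$ places these graphs within the range of Corollary~\ref{cor:main}.

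\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\begin{proof}
Let $n=|B|$ and let $J$ be the all-ones matrix. Constraint \eqref{eq:block} reads $Q(A)\preceq\diag(d)$, where
\[
Q(A)=J-\tfrac12(A+A^\top)+A^\top A/\Lambda .
\]
The map $Q$ is convex in the semidefinite order, and the point $A=0$, $d_t=2n$ is strictly feasible. By strong duality under Slater's condition \citep[Section~5.9]{BV}, the value of the program is
\[
\max_{X\succeq0}\ \inf_{A,\ d\ge0}\ \sum_td_t(1-X_{t,t})+\ip X{Q(A)},
\]
where $A$ ranges over matrices with the required support. Write $X$ as the Gram matrix of vectors $v_t$. The infimum over $d$ is $0$ if all $\|v_t\|\le1$, and $-\infty$ otherwise. With $u_t=\sum_sA_{t,s}v_s$,
\[
\ip X{Q(A)}=\Big\|\sum_tv_t\Big\|^2+\sum_t\Big(\frac{\|u_t\|^2}\Lambda-\ip{v_t}{u_t}\Big).
\]
The vectors $u_t$ range independently over the images of the projections $P_t$. The $t$th summand is minimized at $u_t=\Lambda P_tv_t/2$, where it equals $-\Lambda\|P_tv_t\|^2/4$. This proves the formula.

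By a Schur complement, the constraint is equivalent to the linear matrix inequality
\[
\begin{pmatrix}\diag(d)+\frac12(A+A^\top)-J&A^\top\\A&\Lambda I\end{pmatrix}\succeq0 .
\]
We may add the constraint $\sum_td_t\le3n^2$ without changing the value. For a unit vector $z$, \eqref{eq:block} then gives $\|Az\|^2\le\Lambda(3n^2+\|Az\|)$, so the feasible set lies in a ball of polynomial radius. It also contains a ball of inverse polynomial radius around $A=0$, $d_t=2n$, within the space of free variables. The ellipsoid method \citep{GLS} therefore finds a feasible point within $1$ of the optimum in polynomial time.
\end{proof}

\end{document}
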